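# Critical Tolerance for Convex Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Q-learning maximizes a weighted mean of the Q-function subject to Bellman inequalities, which may be violated on average by a tolerance $\mathrm{Tol}$. This paper asks what the tolerance does to the greedy policy when a continuous time system is sampled at interval $\Delta$. One-step costs are of order $\Delta$, so $\mathrm{Tol}=\tau\Delta$ with small $\tau$ would seem harmless. There are three conclusions: (i) For nonlinear systems with a continuum of inputs, under a non-degeneracy condition, every fixed $\tau>0$ is too large. For small $\Delta$ the learned Q-function is exactly independent of the input. (ii) For control-affine systems whose solution lies in the function class, one additional linear term in the objective restores the policy, with error $O(\tau)$. (iii) For the linear quadratic regulator with $m$ inputs, the critical tolerance has order $\Delta^{2+m/2}$. Input directions are lost at explicit thresholds, while the value function remains accurate to $O(\Delta)$.

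## 1 Introduction

Convex Q-learning [7] turns Manne's linear programming formulation of optimal control [10] into a model-free algorithm. It learns a Q-function, so that a policy can be obtained by minimizing over the input. Much of the subsequent theory concerns whether the data-driven program has a bounded solution [8, 6, 9, 4, 11].

The version studied by Lu, Mehta, Meyn and Neu [8] allows a small average violation of the Bellman inequalities, which supplies Slater's condition. Their dual is derived only for zero tolerance. They also report failure under fast sampling, which they remove by lengthening the time between samples. Two questions arise:

**(i)** What does a positive tolerance do to the greedy policy?

**(ii)** How must the tolerance scale with the sampling interval?

We consider a sampled-data model with state $x\in\mathsf X\subset\mathbb R^n$ and input $u\in\mathsf U\subset\mathbb R^m$. From $z=(x,u)\in\mathsf Z:=\mathsf X\times\mathsf U$, the next state is
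$$x^+=x+\Delta f_\Delta(z),$$
and the one-step cost is $\Delta c_\Delta(z)\ge0$. For a function $Q$ on $\mathsf Z$, write $\underline Q(x)=\inf_uQ(x,u)$. Its *advantage* and *temporal difference* are
$$\mathcal A_Q(z)=Q(z)-\underline Q(x),\qquad \mathcal D(Q)(z)=-Q(z)+\Delta c_\Delta(z)+\underline Q(x^+).$$

Let $\mathcal H$ be the span of finitely many basis functions $\psi_i$. Let $\mu$ and $\nu_\Delta$ be probability measures on $\mathsf Z$, and denote $[r]_\pm=\max(0,\pm r)$.

**Convex Q-learning.** Solve
$$\max_{Q\in\mathcal H}\ \langle\mu,Q\rangle\qquad\text{s.t.}\quad\Gamma(Q):=\langle\nu_\Delta,[\mathcal D(Q)]_-\rangle\le\mathrm{Tol}.\tag{1}$$

When $\nu_\Delta$ is the empirical distribution of the training data, this is the program of [8] without a regularizer. Throughout, $\tau:=\mathrm{Tol}/\Delta$. We call $Q$ *flat* if it does not depend on $u$. Every input is greedy for a flat function, so it determines no policy.

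The contributions and organization are as follows.

**(i)** Thm. 2.1 shows that every optimizer of (1) is flat when $\tau$ is bounded below and $\Delta$ is small. No assumption is made on how well $\mathcal H$ approximates the optimal Q-function. Prop. 2.4 is a conditional counterpart for finite input sets.

**(ii)** Thm. 2.5 gives a remedy that changes only the linear objective.

**(iii)** Thm. 3.1 locates the transition for the linear quadratic regulator (LQR), including its constants. For the scalar example of [8], under Gaussian probing, the learned advantage falls linearly in $\mathrm{Tol}$ and vanishes at $\mathrm{Tol}\sim(8\sqrt3/\pi)\Delta^{5/2}$.

It is well known that the true advantage is $O(\Delta)$, and the decomposition $Q=V+\Delta H$ used below comes from Baird [1] and Tallec, Blier and Ollivier [14]. Their remedies rescale the parameterization and the updates. Here the learned advantage is exactly zero at a positive $\Delta$, and rescaling the parameters does not change which functions solve (1).

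Violation budgets for approximate linear programs were introduced for state value functions by Petrik and Zilberstein [12] and by Desai, Farias and Moallemi [3]. The fact that such a relaxation caps the dual variables is known from that work. There the policy is computed from the model, so the present issue does not arise. Yang et al. [15] show that a hinge relaxation of a tabular program in $(Q,V)$ is exact when the penalty exceeds the optimal multipliers. The results here concern the regime in which the relaxation is not exact.

## 2 Convex Q-learning with Fast Sampling

Let $\mathcal H_0\subset\mathcal H$ be the subspace of flat functions, and fix a complement $\mathcal H_1$. Each $Q\in\mathcal H$ has a unique representation
$$Q=V+\Delta H,\qquad V\in\mathcal H_0,\ H\in\mathcal H_1.$$
Functions carry the supremum norm. Constants $C$ may change from line to line, but do not depend on $\Delta$, $\tau$ or $Q$. The following is assumed throughout this section.

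**(A1)** $\mathsf X$ is compact and convex with non-empty interior, and $\mathsf U$ is compact. The functions $\psi_i$, $\nabla_x\psi_i$, $f_\Delta$, $c_\Delta$ are continuous, and $x^+\in\mathsf X$ on the support of $\nu_\Delta$. As $\Delta\downarrow0$, we have $f_\Delta\to f$ and $c_\Delta\to c$ uniformly, and $\nu_\Delta\to\nu$ weakly.

Under (A1), uniformly on the support of $\nu_\Delta$,
$$|\underline H(x^+)-\underline H(x)|\le C\Delta\|H\|,\tag{2}$$
$$\Delta^{-1}\mathcal D(Q)=c+\nabla V\cdot f-\mathcal A_H+o(1)\,(1+\|V\|+\|H\|).\tag{3}$$

### 2.1 Tolerance and the greedy policy

Unboundedness is traced in [8] to a function that is monotone along the training trajectory. The next assumption excludes the continuous time version of this obstruction.

**(A2)** The functional $\langle\mu,\cdot\rangle$ is not identically zero on $\mathcal H_0$. If $V\in\mathcal H_0$ is non-zero and $\langle\mu,V\rangle\ge0$, then $\nu\{\nabla V\cdot f<0\}>0$. If $H\in\mathcal H_1$ is non-zero, then $\nu\{\mathcal A_H>0\}>0$.

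With a continuum of inputs, the last condition typically holds in a stronger form.

**(A3)** $\nu\{\mathcal A_H=0\}=0$ for each non-zero $H\in\mathcal H_1$.

For example, (A3) holds if $\mathsf U$ is convex with non-empty interior, the basis is real-analytic, and $\nu$ has a density. In that case $\{\mathcal A_H=0\}$ lies in the null set $\partial\mathsf Z\cup\{\nabla_uH=0\}$.

A density is not required. With an analytic basis, $\nu$ may be the occupation measure of one analytic trajectory on a finite time interval, with inputs interior to $\mathsf U$. It then suffices that no non-zero $H\in\mathcal H_1$ has $\nabla_uH\equiv0$ along the trajectory.

**Theorem 2.1.** *Suppose that (A1)–(A3) hold. For each $\tau_0>0$ there is $\Delta_0>0$ such that, whenever $\Delta\le\Delta_0$ and $\mathrm{Tol}\ge\tau_0\Delta$, the program (1) has an optimizer and every optimizer is flat.*

The theorem rests on two lemmas, whose proofs are in the Appendix.

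**Lemma 2.2.** *Under (A1) and (A2), for all small $\Delta$ and all $\tau\ge0$, each feasible $Q=V+\Delta H$ with $\langle\mu,Q\rangle\ge0$ satisfies $\|V\|+\|H\|\le C(1+\tau)$. In particular, an optimizer exists.*

**Lemma 2.3.** *Under (A1) and (A2), for all small $\Delta$ and all $\tau>0$, each optimizer $Q=V+\Delta H$ admits a function $w:\mathsf Z\to[0,1]$, equal to one on $\{\mathcal D(Q)<0\}$, such that*
$$\langle\nu_\Delta,w\rangle\ge\frac{\tau}{C(1+\tau)},\qquad\langle\nu_\Delta,w\mathcal A_H\rangle\le C\Delta\|H\|\,\langle\nu_\Delta,w\rangle.\tag{4}$$

Up to scale, $w\nu_\Delta$ is the dual occupation measure. The first bound says that the tolerance spreads it over a fixed fraction of the data. The second says that it is concentrated on nearly greedy inputs.

**Proof of Thm. 2.1.** Suppose that there is a sequence $\Delta\downarrow0$, with $\tau\ge\tau_0$, of optimizers with $H\ne0$. Along a subsequence $H/\|H\|\to\check H\in\mathcal H_1$, with $\|\check H\|=1$. The second bound in (4) gives
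$$\langle\nu_\Delta,w\mathcal A_{\check H}\rangle\to0.\tag{5}$$
Hence $\langle\nu_\Delta,w\rangle\le\nu_\Delta\{\mathcal A_{\check H}\le\eta\}+o(1)$ for each $\eta>0$. This set is closed, so weak convergence and the first bound in (4) give
$$\nu\{\mathcal A_{\check H}\le\eta\}\ge\frac{\tau_0}{C(1+\tau_0)}.$$
Letting $\eta\downarrow0$ contradicts (A3). ∎

### 2.2 Finite input sets

Assumption (A3) fails when $\mathsf U$ is finite and all inputs are explored. The outcome then depends on the limiting program
$$\max_{V\in\mathcal H_0}\ \langle\mu,V\rangle\qquad\text{s.t.}\quad\langle\nu,[c+\nabla V\cdot f]_-\rangle\le\tau.\tag{6}$$
Given a solution $V$, form a graph on $\mathsf U$ by joining $u$ and $u'$ whenever there is a state at which $c+\nabla V\cdot f$ is negative for both inputs.

**Proposition 2.4.** *Suppose that (A1) and (A2) hold, $\mathsf U$ is finite, each $\psi_i(\cdot,u)$ is real-analytic, and $\nu$ has full support. Fix $\tau>0$. If the graph is connected for every solution of (6), then every optimizer of (1) is flat for all small $\Delta$.*

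**Proof.** Otherwise obtain $\check H$ and (5) as above. By Lemma 2.2 we may assume that the flat components of the optimizers converge to some $V$. It is feasible for (6), by (3) and $\mathcal A_H\ge0$. If $V'$ is feasible for (6) and $0<\eta<1$, then $(1-\eta)V'$ is feasible for (1) when $\Delta$ is small. Thus $V$ solves (6).

For an edge $\{u,u'\}$, (3) provides a non-empty open set $O\subset\mathsf X$ such that $w=1$ holds $\nu_\Delta$-a.e. on $O\times\{u,u'\}$ for all small $\Delta$. By (5) and full support, $\mathcal A_{\check H}$ vanishes on this set. Hence $\check H(\cdot,u)=\check H(\cdot,u')$ on $O$, and by analyticity on $\mathsf X$. Connectedness makes $\check H$ flat, which is a contradiction. ∎

The graph condition cannot be dropped. Take $\mathsf X=[-1,1]$, $\mathsf U=\{1,2\}$, $f_\Delta=-ux$, $c_\Delta=x^2$ and $Q=\theta_ux^2$, with $\mu$ and $\nu_\Delta$ uniform. The solution $V=\theta x^2$ of (6) satisfies $[2\theta-1]_++[4\theta-1]_+=6\tau$. For $\tau>1/6$ the proposition applies. For $\tau<1/6$ and small $\Delta$, a flat optimizer would have slack at $u=1$ and could be improved by raising $\theta_1$, so no optimizer is flat.

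### 2.3 A modified objective

The component $H$ enters the normalized constraint (3) with weight one, but enters the objective with weight $\Delta$. When the basis is quadratic in $u$, the balance can be restored by solving
$$\max_{Q\in\mathcal H}\ \langle\mu,Q\rangle+\frac{\rho}{\Delta}\langle\mu,\operatorname{tr}\nabla_u^2Q\rangle\qquad\text{s.t.}\quad\Gamma(Q)\le\mathrm{Tol}.\tag{7}$$
This amounts to adding zero-mean noise of covariance $2\rho I/\Delta$ to the input component of $\mu$. It requires neither a model nor new data.

**(A4)** $\mathsf U$ is convex, $f$ is affine in $u$, and $c$ and each $\psi_i$ have degree at most two in $u$, with $\nabla_u^2c\succ0$. The measures $\mu$ and $\nu$ have full support. There are $J^\star\in\mathcal H_0$ and $H^\star\in\mathcal H_1$ with
$$c+\nabla J^\star\cdot f=\mathcal A_{H^\star}.\tag{8}$$
The minimizer $\phi^\star(x)$ of $H^\star(x,\cdot)$ is interior to $\mathsf U$ for each $x$. From each state, some solution of $\dot x=f(x,\phi^\star(x))$ remains in $\mathsf X$ and converges to a point $x^e$ at which all functions in $\mathcal H_0$ vanish.

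Equation (8) says that $J^\star$ solves the Hamilton–Jacobi–Bellman equation, with optimal feedback law $\phi^\star$.

**Theorem 2.5.** *Suppose that (A1) and (A4) hold. For each sufficiently small $\rho>0$ there are $C,\bar\tau>0$ with the following property. If $\tau\in(0,\bar\tau]$ is fixed and $\Delta$ is small, then (7) has an optimizer. Every optimizer $Q$ has a unique greedy policy $\phi$, and*
$$\|\underline Q-J^\star\|+\|\phi-\phi^\star\|\le C\tau.$$

*If instead $\rho=\rho_\Delta\to0$, and (A2) and (A3) also hold, then the conclusion of Thm. 2.1 holds for (7).*

The proof is in the Appendix. The second part shows that a weight of smaller order than $1/\Delta$ does not help.

All four assumptions hold for $f=u-ax^3$ and $c=x^2+2ax^4+u^2$, with $a\ge0$, on $[-1,1]\times[-2,2]$, using the basis $(x^2,2xu,u^2)$ and uniform $\mu,\nu$. Here $J^\star=x^2$ and $\phi^\star(x)=-x$.

## 3 The Linear Quadratic Regulator

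We now take $\mathsf X=\mathbb R^n$, $\mathsf U=\mathbb R^m$ and
$$f_\Delta(z)=Ax+Bu,\qquad c_\Delta(z)=x^\top Sx+|u|^2,$$
with $(A,B)$ stabilizable and $S\succ0$. The class $\mathcal H$ consists of all quadratic forms in $z$. Let $P^\star$ be the stabilizing solution of the continuous time Riccati equation, and put $K^\star=B^\top P^\star$ and $A_\star=A-BK^\star$.

**(B)** The second moment matrix of $\mu$ is finite and positive definite. The measure $\nu_\Delta$ has a density $p_\Delta(z)\le Ce^{-|z|/C}$, which converges locally uniformly to a continuous function $p$ with $p(0)>0$.

The condition on $\nu_\Delta$ holds for zero-mean Gaussian training whose covariance has a positive definite limit.

Rotate the input coordinates so that the second moment of $u+K^\star x$ under $\mu$ is
$$M_v=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad\sigma_1\ge\dots\ge\sigma_m>0.$$
Let $M_x=\langle\mu,xx^\top\rangle$, and let $\Sigma\succ0$ solve $A_\star\Sigma+\Sigma A_\star^\top+M_x=0$.

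The training distribution enters through a single constant $\beta$. With $g(x)=p(x,-K^\star x)$, and $\omega_m$ the volume of the unit ball in $\mathbb R^m$, define for symmetric $G$
$$\Phi(G)=\frac{2\omega_m}{m+2}\int[x^\top Gx]_+^{1+m/2}g(x)\,dx,\qquad\beta=\min\{\Phi(G):\operatorname{tr}(\Sigma G)=m+2\}.\tag{9}$$
The minimum is attained and positive (see the Appendix). The function
$$\mathsf s(h)=\beta h\prod_{i=1}^m\max(h,\sigma_i)^{1/2}$$
is an increasing bijection of $[0,\infty]$. The critical values are $s_i:=\mathsf s(\sigma_i)$, the largest being $s_1=\beta\sigma_1^{1+m/2}$.

For a quadratic form, the set on which $\underline Q>-\infty$ is empty or a subspace. Feasibility forces it to be $\mathbb R^n$, so each feasible function can be written
$$Q(x,u)=x^\top Px+\Delta\,(u+Kx)^\top Y(u+Kx),\qquad Y\succeq0.$$
The optimal Q-function has $Y=I+O(\Delta)$. The greedy input is undetermined along the null space of $Y$.

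**Theorem 3.1.** *Suppose that (B) holds. Let $\Delta\downarrow0$ with $\tau\to0$ and $\mathrm{Tol}/\Delta^{2+m/2}\to s\in[0,\infty]$, and let $h$ solve $\mathsf s(h)=s$. Optimizers of (1) exist for small $\Delta$, and any choice of them satisfies the following.*

*(i) $P=P^\star+O(\Delta+\tau^{2/(m+2)})$.*

*(ii) $Y\to\operatorname{diag}\big([1-h/\sigma_1]_+,\dots,[1-h/\sigma_m]_+\big)$.*

*(iii) If $s\notin\{s_1,\dots,s_m\}$, then $\operatorname{rank}Y=\#\{i:s_i>s\}$ for all small $\Delta$. In particular, $Q$ is flat if $s>s_1$.*

*(iv) If $s<s_m$, then $K=K^\star+o(\sqrt\Delta)$.*

*The same holds when $\nu_\Delta$ is replaced by the empirical distribution of $N\ge N_0(\Delta)$ samples from a stationary ergodic process with marginal $\nu_\Delta$, where $N_0(\Delta)$ is almost surely finite.*

The proof is in the Appendix. The limit in (ii) has the form of reverse water-filling in Gaussian rate distortion theory [2], with water level $h$.

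For finite $s>s_1$, the value function is correct to $O(\Delta)$ and yet every input is greedy. Accuracy of the value function is therefore no evidence that a policy has been learned.

**The scalar example.** Take $\dot x=u$ and $c=x^2+u^2$ as in [8], and let $\mu$ have identity second moment. Then $K^\star=1$, $\Sigma=1/2$ and $\sigma_1=2$.

Train with $u(k)=-x(k)+\xi(k)$, where $\xi$ is zero-mean stationary Gaussian with autocovariance $e^{-\Delta|k|}$. In the limiting steady state, $\mathsf E[\xi^2]=1$ and $\mathsf E[x\xi]=\mathsf E[x^2]=1/2$. Thus $g$ is $(2\pi)^{-1/2}$ times the $N(0,1/4)$ density, and $\int|x|^3g\,dx=1/(4\pi)$. This gives $\beta=2\sqrt6/\pi$, and
$$Y\to[1-s/s_1]_+,\qquad s_1=8\sqrt3/\pi\approx4.41.$$

At $\Delta=10^{-3}$ the leading-order critical tolerance $s_1\Delta^{5/2}$ is about $1.4\times10^{-7}$. The successful LQR experiment in [8] uses $\mathrm{Tol}=0.01$, with a sampling interval that is not reported, so it does not conflict with this asymptotic result.

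## 4 Conclusion and Future Work

Under fast sampling, a tolerance that barely affects the value function can remove the policy entirely. For LQR this happens at $\mathrm{Tol}\asymp\Delta^{2+m/2}$. Under (A4), the objective (7) makes the natural scaling $\mathrm{Tol}\asymp\Delta$ safe.

Several cases are not covered. The Mountain Car experiments of [8] combine finite inputs, regularization and episodic updates, and it is not claimed that flatness explains the failure seen there. The continuous time algorithm of [6] learns a differently scaled function and falls outside these theorems. It remains open to find an analog of (7) for finite input sets, and the critical exponent when $\mathcal H$ does not contain the solution.

## A Appendix

### A.1 Theory behind Thm. 2.1

The following multiplier rule applies in both Section 2 and Section 3.

**Lemma A.1.** *Let $Q$ maximize a linear functional $\ell$ on $\mathcal H$ subject to $\Gamma\le\mathrm{Tol}$, with $\mathrm{Tol}>0$. Let $a\mapsto(Q_a,D_a)\in\mathcal H\times L_1(\nu_\Delta)$ be defined near $0\in\mathbb R^k$ and differentiable at $0$, with $Q_0=Q$, $D_0=\mathcal D(Q)$ and $D_a\le\mathcal D(Q_a)$. Then there are $\Lambda\ge0$ and a function $w$ with $\mathbf 1\{D_0<0\}\le w\le\mathbf 1\{D_0\le0\}$ such that $\Lambda\,\mathrm{Tol}\le\ell(Q)$ and, at $a=0$,*
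$$\ell(\partial_iQ_a)+\Lambda\langle\nu_\Delta,w\,\partial_iD_a\rangle=0,\qquad1\le i\le k.$$

**Proof.** The function $\Gamma$ is convex and $\Gamma(0)=0<\mathrm{Tol}$. Slater's condition gives $\Lambda\ge0$ such that $Q$ maximizes $\ell-\Lambda\Gamma$ and $\Lambda\Gamma(Q)=\Lambda\,\mathrm{Tol}$. Comparison with the zero function gives $\Lambda\,\mathrm{Tol}\le\ell(Q)$.

Since $D_a\le\mathcal D(Q_a)$, the point $a=0$ maximizes $\ell(Q_a)-\Lambda\langle\nu_\Delta,[D_a]_-\rangle$. Replacing $(Q_a,D_a)$ by its linearization changes this function by $o(|a|)$ and makes it concave, so $a=0$ remains a maximizer.

The convex functional $D\mapsto\langle\nu_\Delta,[D]_-\rangle$ is continuous on $L_1$. Its subgradients at $D_0$ are the functions $-w$ of the stated form. The subdifferential chain rule completes the proof. ∎

**Proof of Lemma 2.2.** The function
$$(V,H)\mapsto\langle\nu,[\nabla V\cdot f-\mathcal A_H]_-\rangle+[\langle\mu,V\rangle]_-$$
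is continuous and positively homogeneous. If it vanishes, then $\nabla V\cdot f\ge\mathcal A_H\ge0$ holds $\nu$-a.e., and (A2) gives first $V=0$ and then $H=0$. It is therefore at least $(\|V\|+\|H\|)/C$.

Weak convergence is uniform over compact sets of continuous functions, so the same bound holds with $\nu_\Delta$ in place of $\nu$ when $\Delta$ is small. For $Q$ as in the lemma, $[\langle\mu,V\rangle]_-\le\Delta\|H\|$. Now (3) gives
$$\|V\|+\|H\|\le C(\tau+\|c\|)+o(1)(1+\|V\|+\|H\|),$$
which is the desired bound. The set of such $Q$ is closed and contains zero, so an optimizer exists. ∎

**Proof of Lemma 2.3.** Fix $V_0\in\mathcal H_0$ with $\langle\mu,V_0\rangle=1$, and take $Q_a=Q+a_1V_0+a_2\Delta H$. For $a_2>-1$, the function $D_a=\mathcal D(Q_a)$ is affine in $a$. Lemma A.1 gives
$$1=\Lambda\big\langle\nu_\Delta,w\,[V_0(x)-V_0(x^+)]\big\rangle,\qquad\langle\mu,H\rangle=\Lambda\big\langle\nu_\Delta,w\,[H(z)-\underline H(x^+)]\big\rangle.$$

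The first identity shows that $\Lambda>0$ and $1/\Lambda\le C\Delta\langle\nu_\Delta,w\rangle$. Lemmas A.1 and 2.2 also give $\Lambda\tau\Delta\le C(1+\tau)$. Together these prove the first bound in (4).

The second identity and (2) give
$$\langle\nu_\Delta,w\mathcal A_H\rangle\le\|H\|/\Lambda+C\Delta\|H\|\langle\nu_\Delta,w\rangle,$$
and the bound on $1/\Lambda$ completes the proof. ∎

### A.2 Proof of Thm. 2.5

Define the linear maps
$$\mathcal L(V,H)(z)=\nabla V\cdot f(z)-H(z)+H(x,\phi^\star(x)),\qquad\ell_0(V,H)=\langle\mu,V\rangle+\rho\langle\mu,\operatorname{tr}\nabla_u^2H\rangle.$$
The objective in (7) is $\ell_0(V,H)+\Delta\langle\mu,H\rangle$. We claim that for small $\rho$, the inequalities $\mathcal L(V,H)\ge0$ on $\mathsf Z$ and $\ell_0(V,H)\ge0$ together imply $V=H=0$.

Setting $u=\phi^\star(x)$ shows that $V$ is non-decreasing along the optimal trajectories. It tends to $V(x^e)=0$, so $V\le0$. Full support of $\mu$ and equivalence of norms give $\langle\mu,V\rangle\le-\|V\|/C_1$.

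The map $\phi^\star$ is continuous, so $\mathsf U$ contains a ball of fixed radius $r>0$ about each $\phi^\star(x)$. The function $\mathcal L=\mathcal L(V,H)$ is non-negative and quadratic in $u$. A second difference about $\phi^\star(x)$ therefore gives
$$-r^2\partial_{u_i}^2H=r^2\partial_{u_i}^2\mathcal L\ge-2\mathcal L(x,\phi^\star(x))\ge-C\|V\|.$$
Thus $\operatorname{tr}\nabla_u^2H\le C_2\|V\|$, and $0\le\ell_0(V,H)\le(\rho C_2-1/C_1)\|V\|$. If $\rho<1/(C_1C_2)$, then $V=0$.

Now $\mathcal L(x,\cdot)$ is non-negative and vanishes at the interior point $\phi^\star(x)$. It is therefore a positive semidefinite quadratic form in $u-\phi^\star(x)$. The inequality $\ell_0\ge0$ forces its trace to vanish, so $\mathcal L=0$. Then $H$ is flat and hence zero, which proves the claim.

By the claim and full support of $\nu$, the compactness argument of Lemma 2.2 gives, for small $\Delta$ and all $(V,H)$,
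$$\|V\|+\|H\|\le C\big(\langle\nu_\Delta,[\mathcal L(V,H)]_-\rangle+[\ell_0(V,H)]_-\big).\tag{10}$$

By (3) and (8), $Q^\circ=J^\star+\Delta H^\star$ is feasible for small $\Delta$. Let $Q=V+\Delta H$ be feasible, with objective at least that of $Q^\circ$. Put $\tilde V=V-J^\star$, $\tilde H=H-H^\star$ and $\delta=\|\tilde V\|+\|\tilde H\|$. Then $[\ell_0(\tilde V,\tilde H)]_-\le\Delta\delta$. Since $\mathcal A_H(z)\ge H(z)-H(x,\phi^\star(x))$, equations (3) and (8) also give
$$\Delta^{-1}\mathcal D(Q)\le\mathcal L(\tilde V,\tilde H)+o(1)(1+\delta).$$

Applying (10) to $(\tilde V,\tilde H)$ yields $\delta\le C\tau+o(1)(1+\delta)$, so $\delta\le C\tau$ for small $\Delta$. This proves existence of an optimizer and the bound on $\underline Q=V+\Delta\underline H$. Moreover $\nabla_u^2H=\nabla_u^2c+O(\tau)$ and $\nabla_uH(x,\phi^\star(x))=O(\tau)$, uniformly in $x$. For small $\tau$, the minimizer of $H(x,\cdot)$ is thus unique and within $C\tau$ of $\phi^\star(x)$.

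Finally, suppose that $\rho\to0$. The objective equals $\langle\mu,V\rangle$ plus a linear functional of $H$ of norm $O(\Delta+\rho)$. The proofs of Lemmas 2.2 and 2.3 apply to this objective, with $C(\Delta+\rho)$ in place of $C\Delta$ in (4). So (5) still holds, and the proof of Thm. 2.1 is unchanged. ∎

### A.3 Proof of Thm. 3.1

**Step 1: Rescaling.** Divide the discrete Riccati equation by $\Delta$. At $\Delta=0$ its derivative at $P^\star$ is the Lyapunov operator of the Hurwitz matrix $A_\star$. The implicit function theorem gives $P_\Delta=P^\star+O(\Delta)$ and $K_\Delta=K^\star+O(\Delta)$ such that
$$Q^\star_\Delta(z):=\Delta c_\Delta(z)+(x^+)^\top P_\Delta x^+=x^\top P_\Delta x+\Delta\,v^\top R_\Delta v,$$
where $v=u+K_\Delta x$ and $R_\Delta=I+\Delta B^\top P_\Delta B\succeq I$.

Take $\varepsilon=\Delta$ if $s<\infty$, and $\varepsilon=\tau^{2/(m+2)}$ if $s=\infty$. Then $\varepsilon\to0$, and
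$$\Delta/\varepsilon\to\gamma,\qquad t_\Delta:=\tau/\varepsilon^{1+m/2}\to t,$$
with $(\gamma,t)=(1,s)$ in the first case and $(\gamma,t)=(0,1)$ in the second. Put $y=v/\sqrt\varepsilon$ and $\zeta=(x,y)$. Then
$$\Delta\langle\mu,\zeta\zeta^\top\rangle\to\operatorname{diag}(0,\gamma M_v),\qquad x^+=x+\Delta\big[(A-BK_\Delta)x+\sqrt\varepsilon By\big].\tag{11}$$

Parameterize $\mathcal H$, with $\Pi$ and $E$ symmetric, by
$$Q=Q^\star_\Delta+\varepsilon\,x^\top\Pi x+\Delta\varepsilon\,(2y^\top Lx-y^\top Ey),$$
so that $Y=R_\Delta-E$. The function $\underline Q$ is finite exactly when there is a symmetric $T$ with
$$\begin{bmatrix}T&L^\top\\L&R_\Delta-E\end{bmatrix}\succeq0.\tag{12}$$
The least such $T$ is $L^\top Y^\dagger L$. For this choice, $P=P_\Delta+\varepsilon\Pi-\Delta\varepsilon T$ and $\mathcal D(Q)=\Delta\varepsilon\,q_\Delta^\theta$, where $\theta=(\Pi,E,L,T)$ and
$$q_\Delta^\theta(\zeta)=y^\top Ey-2y^\top Lx+\Delta^{-1}\big[(x^+)^\top\Pi x^+-x^\top\Pi x\big]-(x^+)^\top Tx^+.$$

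A larger $T$ only decreases $q_\Delta^\theta$. Hence (1) is equivalent to maximizing $\varepsilon^{-1}\langle\mu,Q-Q^\star_\Delta\rangle$ over $\theta$, subject to (12) and $I_\Delta(q_\Delta^\theta)\le t_\Delta$. Here, for a quadratic form $q$ in $\zeta$,
$$I_\Delta(q):=\varepsilon^{-m/2}\langle\nu_\Delta,[q]_-\rangle=\iint[q(x,y)]_-\,p_\Delta(x,\sqrt\varepsilon y-K_\Delta x)\,dx\,dy.$$

The objective and $q^\theta_\Delta$ are linear in $\theta$. Let $G=-(A_\star^\top\Pi+\Pi A_\star)$, which determines $\Pi$ and satisfies $\operatorname{tr}(M_x\Pi)=\operatorname{tr}(\Sigma G)$. By (11), the objective and $q_\Delta^\theta$ converge to
$$\operatorname{tr}(\Sigma G)-\gamma\operatorname{tr}(M_vE),\qquad q_0^\theta=y^\top Ey-2y^\top Lx-x^\top(G+T)x.\tag{13}$$

Define $I_0(q)=\iint[q]_-\,g(x)\,dx\,dy$. Let $\mathcal O$ be the open convex set of forms whose $yy$-block is positive definite. Whenever $q_\Delta\to q$,
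$$\liminf I_\Delta(q_\Delta)\ge I_0(q),\qquad\text{and}\qquad I_\Delta(q_\Delta)\to I_0(q)<\infty\ \text{ if }q\in\mathcal O.\tag{14}$$
The first statement is Fatou's lemma. The second is dominated convergence, since $\{q_\Delta\le0\}\subset\{|y|\le C|x|\}$ eventually.

**Step 2: The limiting program.** This program maximizes the objective in (13), subject to $I_0(q_0^\theta)\le t$ and (12) with $R_\Delta=I$. In particular, $T\succeq0$ and $E\preceq I$. We show that it has a unique solution $\theta_0$.

First consider (9). Since $g>0$ near zero, $\Phi$ is positive on $\{G\ne0:\operatorname{tr}(\Sigma G)\ge0\}$. By continuity and homogeneity, the minimum is attained at some $G_1$, and $\beta>0$. The function $r\mapsto[r]_+^{1+m/2}$ satisfies a strict midpoint inequality at distinct arguments of which one is positive. Any other minimizer therefore agrees with $G_1$, as a quadratic form, on a non-empty open set. So $G_1$ is unique.

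Next suppose that $\theta$ is feasible and $E\not\succ0$. Then $q_0^\theta$ is concave along some direction $(0,\bar y)\ne0$. If it were negative somewhere, it would be at most $-\eta<0$ on a ball over which $g>0$. It would then remain at most $-\eta$ on a half-line from each point of that ball, making $I_0$ infinite. Hence $q_0^\theta\ge0$. The same conclusion holds for every feasible $\theta$ if $t=0$.

When $q_0^\theta\ge0$ we have $E\succeq0$ and $G\preceq-T\preceq0$, so the objective is at most zero. If $t=0$ then $\gamma=1$, and equality forces $\theta=0$. Thus $\theta_0=0$ in this case.

Now let $t>0$, and define $\bar h>0$, $E_0$ and $\Xi$ by
$$t=\beta\bar h\prod_i\max(\bar h,\gamma\sigma_i)^{1/2},\qquad E_0=\operatorname{diag}\Big(\frac{\bar h}{\max(\bar h,\gamma\sigma_i)}\Big),$$
$$\Xi=\bar hE_0^{-1}-\gamma M_v=\operatorname{diag}\big([\bar h-\gamma\sigma_i]_+\big).$$
Note that $\bar h=h$ if $s<\infty$, and $E_0=I$ if $s=\infty$. In both cases $t^2\det E_0=\beta^2\bar h^{m+2}$.

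For $E\succ0$, completing the square and integrating over $y$ gives
$$I_0(q_0^\theta)=\Phi(G')/\sqrt{\det E},\qquad G'=G+T+L^\top E^{-1}L.$$
For feasible $\theta$, the definition of $\beta$ and homogeneity then imply
$$\operatorname{tr}(\Sigma G)\le\operatorname{tr}(\Sigma G')\le(m+2)\,\bar h\,\det(E_0^{-1}E)^{1/(m+2)}\le\bar h\big(2+\operatorname{tr}(E_0^{-1}E)\big).$$
The last step is the arithmetic–geometric mean inequality, applied to $1$, $1$ and the eigenvalues of $E_0^{-1}E$.

The objective is therefore at most $2\bar h+\operatorname{tr}(\Xi E)\le2\bar h+\operatorname{tr}\Xi$. Equality requires
$$E=E_0,\qquad T=0,\qquad L=0,\qquad G=\bar hG_1.$$
This point is feasible, and it attains the bound because $\Xi E_0=\Xi$. The bound is positive, so this point is the unique solution $\theta_0$.

**Step 3: Convergence.** We use a standard convexity argument, as in [5]. There are feasible points $\theta_\Delta^\circ\to\theta_0$. For $t=0$ take zero. For $t>0$ take $\min\{1,t_\Delta/I_\Delta(q_\Delta^{\theta_0})\}\,\theta_0$, and use (14) and $E_0\preceq R_\Delta$.

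Let $\Theta_\Delta$ be the closed convex set of feasible points whose objective is at least that of $\theta_\Delta^\circ$. Suppose that, along a sequence, $\Theta_\Delta$ is not contained in the ball of radius $\eta$ about $\theta_0$. By convexity it meets the boundary of that ball. A limit of such boundary points solves the limiting program, by (13) and (14). This contradicts uniqueness.

Thus $\Theta_\Delta$ shrinks to $\{\theta_0\}$, so optimizers exist and converge to $\theta_0$. Part (i) follows from the formula for $P$, and (ii) from $Y=R_\Delta-E$. If $s<s_m$, then the limit of $Y$ is invertible and $K=K_\Delta+\sqrt\Delta\,Y^{-1}L$. Since $L\to0$, this gives (iv).

**Step 4: Exact rank.** Part (ii) gives the lower bound on the rank, and settles the case $s=0$. Assume that $t>0$.

Write the optimizer as $Q=x^\top Px+|F\zeta|^2$, where $F$ has $m$ rows and the same rank as $Y$. Apply Lemma A.1, varying $(P',F')$ near $(P,F)$ in
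$$Q_a=x^\top P'x+|F'\zeta|^2,\qquad D_a=-Q_a+\Delta c_\Delta+(x^+)^\top P'x^+\le\mathcal D(Q_a).$$
With $\lambda_\Delta=\Lambda\Delta\varepsilon^{m/2}$ and $\Omega_\Delta=\varepsilon^{-m/2}\langle\nu_\Delta,w\,\zeta\zeta^\top\rangle$, this yields
$$M_x=\Lambda\big\langle\nu_\Delta,w\,[xx^\top-x^+(x^+)^\top]\big\rangle,\qquad F\big(\lambda_\Delta\Omega_\Delta-\Delta\langle\mu,\zeta\zeta^\top\rangle\big)=0.\tag{15}$$

The matrix $-\Omega_\Delta$ is a subgradient of $I_\Delta$ at $q_\Delta^\theta$, and by Step 3,
$$q_\Delta^\theta\to q_\star:=y^\top E_0y-\bar h\,x^\top G_1x\in\mathcal O.$$
By dominated convergence, $I_0$ is differentiable at $q_\star$ with gradient $-\Omega$, where
$$\Omega=\iint_{\{q_\star<0\}}\zeta\zeta^\top g(x)\,dx\,dy.$$

If finite convex functions converge pointwise on an open convex set, then their subgradients along a sequence converging within that set approach the subdifferential of the limit [13, Thm. 24.5]. With (14), this gives $\Omega_\Delta\to\Omega$.

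By (11), the first identity in (15) now reads
$$M_x=\lambda_\Delta\big(-A_\star\Omega_{xx}-\Omega_{xx}A_\star^\top+o(1)\big).$$
Here $\Omega_{xx}\ne0$ and the Lyapunov operator is invertible. Hence $\lambda_\Delta\to\lambda\in(0,\infty)$, and $\lambda\Omega_{xx}=\Sigma$.

Symmetry in $y$ gives $\Omega_{xy}=0$. The uniform distribution on $\{y^\top E_0y<r\}$ has second moment $rE_0^{-1}/(m+2)$, so
$$\lambda\Omega_{yy}=\frac{\bar h\operatorname{tr}(G_1\Sigma)}{m+2}E_0^{-1}=\bar hE_0^{-1}.$$

The matrix multiplying $F$ in (15) therefore converges to $\operatorname{diag}(\Sigma,\Xi)$. Its rank is eventually at least $n+\operatorname{rank}\Xi$, so
$$\operatorname{rank}Y=\operatorname{rank}F\le m-\operatorname{rank}\Xi=\#\{i:s_i\ge s\}.$$
This proves (iii).

**Step 5: Finite data.** Steps 2–4 use the density of $\nu_\Delta$ only through (14). Fix $\Delta$, and let $\hat I_\Delta$ be the empirical version of $I_\Delta$. By the ergodic theorem and convexity, $\hat I_\Delta\to I_\Delta$ uniformly on bounded sets as $N\to\infty$, almost surely.

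Choose $N_0(\Delta)$ so that, for all $N\ge N_0(\Delta)$, the observed next states span $\mathbb R^n$ and $\sup_{\|q\|\le1}|\hat I_\Delta(q)-I_\Delta(q)|\le\Delta$. Then feasibility again forces $\underline Q$ to be finite, (14) holds for $\hat I_\Delta$, and the proof applies unchanged. ∎
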